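\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{Polylogarithmic updating of fast multipole least squares problems with compressible pseudoinverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that maintains the solution of a linear system or least squares problem with a fast multipole matrix, in fixed dimension $d$, while rows and columns are inserted and deleted. It uses no symmetry, definiteness, or differential equation. For least squares with a kernel analytic off the diagonal, let $\beta$ bound the number of bits in the point separation, entry size, Tikhonov parameter, and accuracy. Let $k$ be the far-field rank of the current regularized pseudoinverse at tolerance $2^{-\bigO(\beta^2)}$. Each change then takes $\bigO(\beta(k+\beta^{2d})^3)$ operations in the worst case, on numbers of $\bigO(\beta^2)$ bits. The accuracy depends neither on $k$ nor on the number of changes. We prove that $k=\beta^{\bigO(1)}$ for well-conditioned problems. We prove the same for ill-conditioned fits with Laplace, Yukawa, fixed-frequency Helmholtz, and polyharmonic kernels in 2D and 3D when one point set covers a cube evenly and the other lies in a fixed interior region. There the second set must be separated or the fit sufficiently regularized, and for singular kernels the two sets must not nearly coincide. When the covering set consists of the observations, this also yields threshold column pivoting in nearly linear time. For general multipole matrices, polynomial dependence on the rank is necessary under the online matrix-vector conjecture.
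\end{abstract}

\section{Introduction}
A least squares fit is seldom computed only once. Observations arrive, outliers are removed, and basis functions are added or discarded as the model is refined. We study such sequences of problems of the form
\begin{equation}\label{ls}
\min_x\ \|Ax-b\|^2+\mu^2\|x\|^2,\qquad A_{ij}=\phi(\vec x_i,\vec y_j),
\end{equation}
where the $M$ targets $\vec x_i$ and the $N$ centers $\vec y_j$ lie in the unit cube of $\mathbb R^d$. The solution is
\[
x=A_\mu^+b,\qquad A_\mu^+=(A^*A+\mu^2I)^{-1}A^*,
\]
and taking $\mu$ small recovers the usual over- and underdetermined problems.

Ho and Greengard \cite{HG} solve \eqref{ls} using the hierarchically block separable (HBS) structure of $A$. For uniform data with $M\ge N$, their factorization takes $\bigO(M+N^{3/2})$ operations in 2D and $\bigO(M+N^2)$ in 3D. Following \cite{GGMR}, they treat added or deleted rows and columns as a border on the factored matrix. This approach has two limitations:
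\begin{enumerate}
\item[(i)] Every change requires a solve with the original matrix, and hence at least linear time.
\item[(ii)] The border grows as changes accumulate, so the matrix must eventually be factored again.
\end{enumerate}

In this paper, we remove both limitations whenever the pseudoinverse is compressible. Roughly, our main result says that if $A_\mu^+$ can be \emph{stored} as a hierarchical matrix with far-field rank $k$, then the solution can be \emph{maintained} in time polynomial in $k$ and in a bit length $\beta$. For polynomially bounded data and accuracy, $\beta=\bigO(\log(M+N))$. The rank is measured at the high precision $2^{-\bigO(\beta^2)}$. The algorithm is given neither the representation of $A_\mu^+$ nor the value of $k$, and it is accurate even when $k$ is large.

A single observation can affect every coefficient, so the solution is held implicitly. A coefficient, a residual, or a value of the fit is returned on request, at no more than the cost of an update. The underlying result, Theorem~\ref{main}, holds for nonsymmetric and indefinite multipole matrices as well. Table~\ref{tab} summarizes the costs for \eqref{ls}.

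\begin{table}[ht]
\caption{Operations for one row or column change. The last three lines assume the $\beta$-bounded data of Definition~\ref{data}.}\label{tab}
\centering\small
\begin{tabular}{lll}
\hline
Result & Setting & Cost\\
\hline
\cite{HG} & 2D, uniform data, few changes and iterations & $\bigO(M+N\log N)$\\
\cite{HG} & 3D, uniform data, few changes and iterations & $\bigO(M+N^{4/3})$\\
\hline
Theorem~\ref{lsq} & analytic kernel, $A_\mu^+$ of far-field rank $k$ & $\bigO(\beta(k+\beta^{2d})^3)$\\
Corollary~\ref{well} & analytic kernel, condition number $\kappa$ & $(\kappa\beta)^{\bigO(1)}$\\
Theorem~\ref{green} & Green's functions, (G1)--(G3), density ratio $\nu$ & $(\nu\beta)^{\bigO(1)}$\\
\hline
\end{tabular}
\end{table}

The last line assumes nothing about ranks. As an example, take planar thin plate splines with centers on a uniform grid and $\mu$ at least a constant times $\sqrt M/N$. Then $\beta$-bounded targets can be inserted and deleted in any pattern within a fixed interior region, with gaps and clusters, at cost $\beta^{\bigO(1)}$ each. With evenly spread targets, the centers can be changed just as freely. This gives a nearly linear algorithm for threshold column pivoting (Corollary~\ref{pivot}).

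The closest earlier work is that of Minden, Damle, Ho, and Ying \cite{MDHY}, who update skeletonization factorizations of square matrices by revisiting only the boxes near a perturbation. We use the same pattern of recomputation. Their polylogarithmic bound assumes that the blocks produced during the factorization stay compressible. Related assumptions underlie the linear complexity of the static solvers in \cite{AD,CMZ,MHDY}; see the survey \cite{MO}. By contrast, \cite{AFM,BH,FMP} prove that certain exact inverses are compressible, which does not control the intermediate matrices of an algorithm. Our analysis needs a bound on the exact inverse only.

Among static methods, \cite{SSO} gives a rigorous nearly linear factorization of positive definite Green's matrices, and \cite{GO} observes linear cost for polyharmonic interpolation. Recent rectangular solvers \cite{LL,WEB} compress entire off-diagonal blocks, as in \cite{HG}. Among dynamic methods, \cite{Huang} maintains kernel sums, \cite{Stanton} adds observations at a cost quadratic in the number of basis functions, and general dynamic inversion takes a power of the matrix order \cite{BNS}.

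\emph{Remark}. Our results are asymptotic. The exponents of $\beta$ are large, and we report no numerical experiments.

Section~\ref{s2} introduces the matrix class. Section~\ref{s3} describes the algorithm and bounds its error, and section~\ref{s4} bounds its cost. The updating theorems and the lower bound are in section~\ref{s5}. Section~\ref{s6} estimates the rank $k$, and section~\ref{s7} concludes.

\section{Multipole matrices}\label{s2}
Let $\Omega=[0,1)^d$. A \emph{box} on level $l\ge0$ is a half-open dyadic subcube of side $2^{-l}$. We write $B\sim C$, and call the boxes \emph{adjacent}, if they are on one level and their closures meet. In particular, $B\sim B$. The concentric enlargements of $B$ are denoted by $3B$ and $5B$.

Every row and column index has a location in $\Omega$, and $I_\omega$ denotes the indices located in $\omega$. We abbreviate $H_{BC}=H(I_B,I_C)$ and $x_B=x(I_B)$, and we omit empty boxes. Norms are Euclidean or spectral. The notation $F\lesssim G$ means $F\le cG$, in the semidefinite order for matrices. Constants may depend on $d$ and on the kernel.

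\begin{definition}[multipole matrix]\label{mp}
Let $\lambda,p\ge1$ and $\gamma\ge\max\{n,p,100^d\}$. An invertible $H\in\mathbb C^{n\times n}$ is a \emph{multipole matrix} with parameters $(\lambda,p,\gamma)$ if the following hold.
\begin{enumerate}
\item Each box on level $\lambda$, called a \emph{leaf}, contains at most $p$ indices.
\item Each box $B$ on levels $0,\dots,\lambda$ has a matrix $U_B\in\mathbb C^{I_B\times p}$, and $U_B(I_C,:)=U_CE_C$ for each child $C$ of a nonleaf $B$. Hence $U_B(I_C,:)=U_CE_{CB}$ for each descendant $C$, where $E_{CB}$ is a product of these transfer matrices.
\item On these levels, $H_{BC}=U_BS_{BC}U_C^*$ whenever $B\not\sim C$ and their parents are adjacent.
\item The norms of $H$, $H^{-1}$, and all $U_B$, $E_{CB}$, and $S_{BC}$ are at most $\gamma$.
\end{enumerate}
The \emph{generators} are the $E_C$, the $S_{BC}$, the $U_B$ for leaves, and the $H_{BC}$ for adjacent leaves. We assume that each is available in $\bigO(p^3)$ operations.
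\end{definition}

This is the $\mathcal H^2$ format underlying the fast multipole method \cite{Borm,GR}, together with a size bound. Subject to that bound, it includes HBS matrices on this tree and sparse matrices that couple only adjacent leaves. A right-hand side $b$ can be included by appending $b_B$ as a column of every $U_B$, bordering $E_C$ with a one and $S_{BC}$ with zeros. We therefore consider the systems
\begin{equation}\label{sys}
Hx=U_\Omega e,\qquad e\in\mathbb C^p,\quad\|e\|=1.
\end{equation}
Any two nonadjacent boxes on one level have ancestors, possibly themselves, to which item 3 applies. Consequently,
\begin{equation}\label{far}
H_{CD}=U_CF_{CD}\quad\text{with}\quad\|F_{CD}\|\le\gamma^3\qquad\text{for }C\not\sim D.
\end{equation}

\subsection{Far-field rank}
\begin{definition}
The \emph{far-field rank} $\rk_\zeta(F)$ of a possibly rectangular matrix is the largest number of singular values exceeding $\zeta$ in any block $F(I_B,I_{\Omega\setminus3B})$ or $F(I_{\Omega\setminus3B},I_B)$, over boxes $B$ on all levels.
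\end{definition}

Diagonal matrices have far-field rank zero, and $\rk_0(H)\le p$ for a multipole matrix. Under addition, both ranks and tolerances add. For products we have the following bound.

\begin{lemma}\label{prod}
Suppose that $\|F_j\|\le a$ and $\rk_\zeta(F_j)\le k$ for $j=1,\dots,q$. Then
\[
\rk_{\zeta'}(F_1\cdots F_q)\le q(6q)^dk,\qquad\zeta'=q(6q)^da^{q-1}\zeta.
\]
\end{lemma}
\begin{proof}
Fix $B$ and consider the boxes smaller than $B$ by a factor $2^i$, where $q\le2^i<2q$. Put $\omega_0=B$, and obtain $\omega_j$ by adding one layer of small boxes to $\omega_{j-1}$. Then $\omega_q\subset3B$. If $\Pi_j$ is the coordinate projection onto $I_{\omega_j}$, then
\[
\Pi_0F_1\cdots F_q(I-\Pi_q)=\sum_{j=1}^q(\Pi_0F_1)\cdots(\Pi_{j-2}F_{j-1})\,\bigl[\Pi_{j-1}F_j(I-\Pi_j)\bigr]\,F_{j+1}\cdots F_q(I-\Pi_q).
\]
The rows of the bracketed factor lie in at most $(6q)^d$ small boxes $C$, and its columns lie outside $3C$ for each of them. It is therefore within $(6q)^d\zeta$ of a matrix of rank at most $(6q)^dk$. Summing over $j$ proves the claim for block rows, and taking adjoints proves it for block columns.
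\end{proof}

\subsection{Kernel matrices}
We call $\phi$ \emph{analytic} if there is a constant $c\ge1$ with the following property. For nonadjacent boxes $B,C$ of side $\ell$, the kernel extends holomorphically to the complex $\ell/c$-neighborhood of $B\times C$ and is bounded there by $c\ell^{-c}$.

For large $c$, the complexified squared distance on this neighborhood is a small relative perturbation of the real one. Hence the Laplace, Yukawa, Helmholtz, polyharmonic, multiquadric, and inverse multiquadric kernels, with fixed parameters, are all analytic.

\begin{definition}\label{data}
Let $\beta\ge1$ be an integer. The data in \eqref{ls} are \emph{$\beta$-bounded} if the targets are $2^{-\beta}$-separated, the centers are $2^{-\beta}$-separated, $|A_{ij}|\le2^\beta$, $|b_i|\le1$, and $2^{-\beta}\le\mu\le2^\beta$.
\end{definition}

For such data, $M+N\lesssim2^{d\beta}$, and boxes on levels $\ge\beta$ contain $\bigO(1)$ points. On nonadjacent boxes of levels $\le\beta$, tensor Chebyshev interpolation with $g$ nodes per coordinate has error $2^{\bigO(\beta)}e^{-c'g}$ for some $c'>0$ \cite[Chapter 4]{Borm}. Thus
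\begin{equation}\label{rkA}
\rk_{2^{-t}}(A)\lesssim(t+\beta)^d.
\end{equation}

\section{Algorithm}\label{s3}
For every box $B$, we construct a matrix $V_B$ with orthonormal columns whose range nearly contains $x_B$ for all solutions of \eqref{sys}. It is computed from the equations near $B$ alone. The influence of the rest of the domain enters through unknown expansion coefficients, so distant changes leave $V_B$ valid. The idea resembles the local approximation spaces of Babu\v ska and Lipton \cite{BL}, but the construction here is algebraic and recursive. No Schur complement of $H$ is formed.

\subsection{Local solution spaces}
Put $V_B=I$ on the leaves. For $l=\lambda-1,\dots,0$, set
\[
\tau_l=\gamma^{5l+14},\qquad\theta_l=\gamma^2/\tau_l,
\]
and let $W_D=\diag(V_{D'})$ over the children $D'$ of each box $D$ on level $l$. Then treat each box $B$ on that level as follows.
\begin{enumerate}
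\item Introduce unknowns $w=((\xi_D)_{D\subset5B},(\eta_C)_{C\sim B})$, with $C$ and $D$ on level $l$, and define
\begin{equation}\label{R}
R_Bw=\Bigl(U_C\eta_C+\sum_{D\sim C}H_{CD}W_D\xi_D\Bigr)_{C\sim B}.
\end{equation}
\item Form $\Theta_B=I+\tau_l^2R_B^*R_B$, and let $\Sigma_B$ be the diagonal block of $\Theta_B^{-1}$ belonging to $\xi_B$.
\item Let the columns of $T_B$ be orthonormal eigenvectors of $\Sigma_B$ for all eigenvalues exceeding $\theta_l^2$. Put $V_B=W_BT_B$.
\end{enumerate}
Step 2 imposes $R_Bw=0$ by weighting \cite{VL}. To allow for rounding, we permit step 3 to use any Hermitian $\tilde\Sigma_B$ with
\begin{equation}\label{slack}
\|\tilde\Sigma_B-\Sigma_B\|\le\theta_l^2/2.
\end{equation}
At the root, we solve a small least squares problem:
\begin{equation}\label{root}
\tilde x=V_\Omega c_\Omega,\qquad c_\Omega=(HV_\Omega)^+U_\Omega e.
\end{equation}
Then $\tilde x_B=V_Bc_B$ for each box, where $T_Bc_B$ stacks the coefficient vectors of the children of $B$.

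\subsection{Compressed implementation}\label{impl}
The tall matrices $V_B$ and $R_B$ are never assembled. Define
\[
Y_C=\bigl[U_C,\ (H_{CD}V_D)_{D\sim C}\bigr],\qquad\hat Y_C=\bigl[U_C,\ (H_{CD}W_D)_{D\sim C}\bigr].
\]
We store only
\[
T_C,\qquad\Psi_C=U_C^*V_C,\qquad\Gamma_C=Y_C^*Y_C,\qquad\hat\Gamma_C=\hat Y_C^*\hat Y_C.
\]
On leaves, $\Psi_C$ and $\Gamma_C$ come directly from the generators.

Let $C'$ be a child of $C$. The rows of $\hat Y_C$ in $C'$ consist of $U_{C'}E_{C'}$ and the blocks $H_{C'D'}V_{D'}$, where $D'$ is a child of some $D\sim C$. Such a block is part of $Y_{C'}$ if $D'\sim C'$, and equals $U_{C'}S_{C'D'}\Psi_{D'}$ otherwise. These rows thus equal $Y_{C'}J_{C'}$, where $J_{C'}$ is assembled from $E_{C'}$, identity blocks, and the products $S_{C'D'}\Psi_{D'}$. It follows that
\begin{equation}\label{rec}
\hat\Gamma_C=\sum_{C'}J_{C'}^*\Gamma_{C'}J_{C'},\qquad
\Psi_C=\bigl[E_{C'}^*\Psi_{C'}\bigr]_{C'}T_C,\qquad
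\Gamma_C=\mathcal T_C^*\hat\Gamma_C\mathcal T_C,
\end{equation}
with $\mathcal T_C=\diag(I,(T_D)_{D\sim C})$. The matrix $R_B^*R_B$ is the sum of the $\hat\Gamma_C$ for $C\sim B$, each placed in its own coordinates. On each level we therefore compute the $\hat\Gamma$, then the $T$, and then the $\Psi$ and $\Gamma$. The normal equations for \eqref{root} are read off from $\Gamma_\Omega$ and solved for all $e$ at once.

\subsection{Error analysis}
Both the error and the cost are controlled by the identity
\begin{equation}\label{ell}
v^*\Sigma_Bv=\max\{|v^*\xi_B|^2:\ w^*\Theta_Bw\le1\},
\end{equation}
which follows from the Cauchy--Schwarz inequality in the inner product defined by $\Theta_B$.

\begin{proposition}\label{acc}
Let $x$ solve \eqref{sys}. For each box $B$ on level $l$,
\[
\|x_B-V_BV_B^*x_B\|\le\gamma^{-5l-5}.
\]
Consequently, $\|\tilde x-x\|\le\gamma^{-3}$.
\end{proposition}
\begin{proof}
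The bound is trivial on leaves. Assume it on level $l+1$, and define $w$ by
\[
\xi_D=W_D^*x_D,\qquad\eta_C=\sum_{D\not\sim C}F_{CD}x_D-E_{C\Omega}e,
\]
where the sum runs over all of level $l$. By \eqref{far}, the equations \eqref{sys} in $C$ read
\begin{equation}\label{loc}
U_C\eta_C+\sum_{D\sim C}H_{CD}x_D=0.
\end{equation}
We have $\|x\|\le\gamma^2$ and $\sum_D\|x_D\|\le\sqrt n\,\|x\|$, so $\|\eta_C\|\le2\gamma^{11/2}$. Hence
\[
\|w\|^2\le\gamma^4+4\cdot3^d\gamma^{11}\le\gamma^{12}.
\]
Subtract \eqref{loc} from \eqref{R}. Each of the at most $3^d$ components involves at most $6^d$ boxes of level $l+1$, so
\[
\|R_Bw\|\le18^{d/2}\gamma\cdot\gamma^{-5l-10}\le\gamma^6/\tau_l.
\]
Therefore $w^*\Theta_Bw\le2\gamma^{12}$.

A unit vector $v$ orthogonal to the columns of $T_B$ satisfies $v^*\Sigma_Bv\le3\theta_l^2/2$, by step 3 and \eqref{slack}. Then \eqref{ell} gives $|v^*\xi_B|\le\sqrt3\,\gamma^6\theta_l=\sqrt3\,\gamma^{-5l-6}$. Adding the error inherited from the children,
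\[
\|x_B-V_BV_B^*x_B\|\le2^{d/2}\gamma^{-5l-10}+\sqrt3\,\gamma^{-5l-6}\le\gamma^{-5l-5}.
\]
At the root, the residual in \eqref{root} is thus at most $\|H\|\gamma^{-5}$. Multiplying by $\|H^{-1}\|$ gives the last claim.
\end{proof}

\section{Complexity analysis}\label{s4}
Throughout this section, let
\begin{equation}\label{kdef}
\delta=\gamma^{-5\lambda-9},\qquad k=\rk_\delta(H^{-1}),\qquad r=k+p.
\end{equation}

\subsection{Dimension of the local spaces}
The vector $R_Bw$ is a residual of the original equations, whatever was discarded on finer levels. This is why the exact inverse controls the computed dimensions.

\begin{proposition}\label{dim}
Every $V_B$ has at most $k+3^dp$ columns.
\end{proposition}
\begin{proof}
This is clear for leaves. Let $B$ be on level $l<\lambda$, and suppose that $w^*\Theta_Bw\le1$. Define $\hat x_D=W_D\xi_D$ for $D\subset5B$, and $\hat x=0$ elsewhere. Then $\|\hat x\|\le1$ and $\|R_Bw\|\le1/\tau_l$. By \eqref{far}, there are vectors $\eta'_C$ with
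\[
(H\hat x)_C=(R_Bw)_C+U_C\eta'_C\qquad\text{for }C\sim B.
\]
Writing $G=H^{-1}$, we obtain
\[
\hat x_B=G(I_B,I_{3B})R_Bw+\sum_{C\sim B}G_{BC}U_C\eta'_C+G(I_B,I_{\Omega\setminus3B})(H\hat x)_{\Omega\setminus3B}.
\]
The first term has norm at most $\gamma/\tau_l$. The second lies in a subspace of dimension at most $3^dp$. The third is within $\delta\gamma\le\gamma/\tau_l$ of a subspace of dimension at most $k$. Neither subspace depends on $w$.

Hence $\xi_B=W_B^*\hat x_B$ is always within $2\theta_l/\gamma$ of one subspace of dimension at most $k+3^dp$. For unit vectors $v$ orthogonal to it, \eqref{ell} and \eqref{slack} give
\[
v^*\tilde\Sigma_Bv\le(4\gamma^{-2}+1/2)\theta_l^2<\theta_l^2.
\]
The Courant--Fischer theorem now bounds the number of eigenvalues retained.
\end{proof}

All stored matrices therefore have dimensions $\bigO(r)$, and one box is processed in $\bigO(r^3)$ operations. As is customary, we count a Hermitian eigendecomposition as cubic. Charging instead for the iterations of Jacobi's method keeps the cost polynomial in $r$ and the working precision.

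\subsection{Working precision}
\begin{proposition}\label{bits}
With generators and arithmetic accurate to $\bigO(\lambda\log\gamma)$ bits, Proposition~\ref{dim} still holds and the computed solution has error at most $2\gamma^{-3}$.
\end{proposition}
\begin{proof}
Let $\mathbf u$ be the unit roundoff. A backward stable eigensolver returns the exact eigenvalues of a Hermitian matrix $\tilde\Sigma_B$ within $\gamma^{\bigO(1)}\mathbf u$ of its input. Its vectors are within $\gamma^{\bigO(1)}\mathbf u$ of exactly orthonormal eigenvectors of $\tilde\Sigma_B$. Take the latter to define $T_B$, and define $V_B$, $\Psi_B$, $\Gamma_B$, and $\hat\Gamma_B$ exactly from these $T_B$.

The recurrences \eqref{rec} are polynomials of bounded degree in matrices whose dimensions and norms are $\gamma^{\bigO(1)}$. So an error $\epsilon\le1$ in the stored matrices on one level becomes at most $\gamma^{\bigO(1)}(\epsilon+\mathbf u)$ on the next. All stored errors are thus $\gamma^{\bigO(\lambda)}\mathbf u$. Since $I\preceq\Theta_B\preceq\gamma^{\bigO(\lambda)}I$, a bound of the same form holds for $\tilde\Sigma_B-\Sigma_B$. This last error does not enter the recurrence for the stored errors, because $T_B$ was defined from $\tilde\Sigma_B$.

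Taking $\mathbf u=\gamma^{-c\lambda}$ with $c$ large ensures \eqref{slack}, so Propositions~\ref{acc} and~\ref{dim} apply. The normal matrix in \eqref{root} has its spectrum in $[\gamma^{-2},\gamma^2]$. The root solve and the descent therefore add an error of $\gamma^{\bigO(\lambda)}\mathbf u\le\gamma^{-3}$.
\end{proof}

\section{Updating and downdating}\label{s5}
\subsection{General multipole matrices}
An \emph{update at $\vec z\in\Omega$} may insert or delete indices in the leaf containing $\vec z$. It may also change any generator having a box that contains $\vec z$ among its subscripts. This includes changing an entry of the right-hand side.

\begin{theorem}\label{main}
Let $H$ remain a multipole matrix with parameters $(\lambda,p,\gamma)$ under a sequence of updates, and let $r$ be given by \eqref{kdef} for the current matrix. A deterministic algorithm, which is not given $k$, maintains a representation of vectors $\tilde x$ with $\|\tilde x-H^{-1}U_\Omega e\|\le2\gamma^{-3}$ for all unit vectors $e$. In the worst case, it takes
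\begin{enumerate}
\item[\rm(i)] $\bigO(n\lambda r^3)$ operations to initialize;
\item[\rm(ii)] $\bigO(\lambda r^3)$ operations for each update;
\item[\rm(iii)] $\bigO(\lambda r^2)$ operations to return an entry of $\tilde x$ or a vector $U_B^*\tilde x_B$.
\end{enumerate}
It stores $\bigO(n\lambda r^2)$ numbers of $\bigO(\lambda\log\gamma)$ bits, however many updates are made.
\end{theorem}
\begin{proof}
There are $\bigO(n\lambda)$ nonempty boxes, which gives (i) and the storage bound. For (iii), descend from the root to compute $c_B$. Then $\Psi_Bc_B=U_B^*\tilde x_B$, and $c_B=\tilde x_B$ on a leaf.

For (ii), define the \emph{offset} of a box as its maximum-norm distance, counted in boxes, from the box on the same level that contains $\vec z$. We claim that a complete recomputation would alter stored matrices only at offsets at most $6$. On the leaves, only offsets at most $1$ are affected.

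Assume the claim on level $l+1$. The parents of the affected boxes have offset at most $3$. The dependencies in section~\ref{impl} then give the following on level $l$:
\begin{itemize}
\item $\hat\Gamma_C$ uses only stored matrices and generators belonging to children of boxes adjacent to $C$, so it changes only at offsets at most $4$;
\item $T_B$ uses $\hat\Gamma_C$ for $C\sim B$, so $T_B$ and $\Psi_B$ change only at offsets at most $5$;
\item $\Gamma_C$ uses $\hat\Gamma_C$ and $T_D$ for $D\sim C$, so it changes only at offsets at most $6$.
\end{itemize}
This proves the claim.

We therefore recompute at most $13^d$ boxes per level and repeat the root solve. The boxes of bounded offset are found in one descent of the tree, at constant cost per level. The resulting state is exactly what initialization would produce for the new matrix. Propositions~\ref{acc}, \ref{dim}, and~\ref{bits} thus apply to it, regardless of its history.
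\end{proof}

\emph{Remark}. A deletion is handled by recomputation, with nothing subtracted from a stored factor. Downdating therefore obeys the same error bound as updating.

\subsection{Adding and deleting rows and columns}
\begin{theorem}\label{lsq}
Let $\phi$ be analytic, and fix $\mu$. Suppose that the data in \eqref{ls} stay $\beta$-bounded while targets and centers are inserted and deleted and entries of $b$ are changed. There is a constant $c$ such that, with
\[
k=\rk_\zeta(A_\mu^+),\qquad\zeta=2^{-c\beta^2},
\]
for the current matrix, each change takes $\bigO(\beta(k+\beta^{2d})^3)$ operations and kernel evaluations on numbers of $\bigO(\beta^2)$ bits. Initialization costs $M+N$ times as much. The following are available with absolute error at most $2^{-\beta}$:
\begin{enumerate}
\item[\rm(i)] in $\bigO(\beta(k+\beta^{2d})^2)$ operations, an entry of $x$ or of $b-Ax$, the minimum in \eqref{ls}, or the value $\sum_jx_j\phi(\vec z,\vec y_j)$ at any $\vec z\in\Omega$ with all $|\phi(\vec z,\vec y_j)|\le2^\beta$;
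\item[\rm(ii)] at the cost of a change, an entry of $A_\mu^+$ or of $(A^*A+\mu^2I)^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Problem \eqref{ls} is equivalent to
\[
H\begin{bmatrix}(b-Ax)/\mu\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad
H=\begin{bmatrix}\mu I&A\\A^*&-\mu I\end{bmatrix}.
\]
Since $H^2\succeq\mu^2I$, we have $\|H^{-1}\|\le2^\beta$. Direct multiplication shows that
\begin{equation}\label{Hinv}
H^{-1}=\begin{bmatrix}(I-AA_\mu^+)/\mu&(A_\mu^+)^*\\A_\mu^+&-(I-A_\mu^+A)/\mu\end{bmatrix},
\end{equation}
and the last block equals $-\mu(A^*A+\mu^2I)^{-1}$.

Take $\lambda=\beta$. Obtain $\tilde H$ by replacing the kernel with its Chebyshev interpolant, with $g$ nodes per coordinate, on each pair of boxes in item 3 of Definition~\ref{mp}. Let $U_B$ have $p=2g^d+2$ columns: the Lagrange polynomials of $B$ evaluated at the targets, the same at the centers, the right-hand side, and a spare column that is normally zero. Interpolation reproduces polynomials, so these bases are nested, and the nontrivial entries of $E_{CB}$ are values of the Lagrange polynomials of $B$. The norms of $U_B$, $E_{CB}$, and $S_{BC}$ are thus at most $2^{\bigO(\beta)}g^{\bigO(1)}$.

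Put $\gamma=2^{c_1\beta}$, and let $\delta$ be as in \eqref{kdef}. Some $g=\bigO(c_1\beta^2)$ gives $\|H-\tilde H\|\le\delta/(2\gamma^2)$. For large $c_1$, this choice satisfies $2^{\bigO(\beta)}g^{\bigO(1)}\le\gamma$. Hence $\tilde H$ is a multipole matrix with parameters $(\lambda,p,\gamma)$, and $\|\tilde H^{-1}-H^{-1}\|\le\delta/2$. By \eqref{Hinv}, Lemma~\ref{prod} with $q=2$, and \eqref{rkA},
\[
\rk_\delta(\tilde H^{-1})\le\rk_{\delta/2}(H^{-1})\lesssim k+\rk_\zeta(A)\lesssim k+\beta^{2d},
\]
provided that $c$ is large enough. Each change of the data is an update at one point, so Theorem~\ref{main} applies.

Entries of $x$ and $b-Ax$ are entries of the solution, up to the factor $\mu$. The minimum in \eqref{ls} equals $b^*(b-Ax)$ and is read from $\Psi_\Omega c_\Omega$. To evaluate the fit at $\vec z$, compute $c_D$ for all boxes of offset at most $3$ in one descent. Sum directly over the leaves adjacent to that of $\vec z$. The other centers are partitioned among $\bigO(\lambda)$ boxes $D$ as in item 3 of Definition~\ref{mp}, and their interpolated contributions are obtained from $\Psi_Dc_D$. In each case the error is $2^{\bigO(\beta)}\gamma^{-3}\le2^{-\beta}$.

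For (ii), set the spare column to a coordinate vector, query an entry of \eqref{Hinv}, and reset the column.
\end{proof}

\emph{Remark}. If $\sigma$ is the least nonzero singular value of $A$, then $\|A_\mu^+-A^+\|\le\mu^2/\sigma^3$. So if $\sigma\ge2^{-\bigO(\beta)}$, we obtain $A^+b$ by enlarging $\beta$ by a constant factor and taking $\mu=2^{-\beta}$.

\subsection{Dependence on the rank}
The online matrix-vector conjecture \cite{HKNS} concerns a Boolean $q\times q$ matrix and $q$ vectors, each revealed only after the previous product has been reported. It asserts that no algorithm computes all the products in time $\bigO(q^{3-\epsilon})$ for any $\epsilon>0$. A grid encoding in the style of \cite{AbD} shows that the rank cannot be removed from Theorem~\ref{main}.

\begin{proposition}
Let $d=p=2$ and $0<\epsilon<1$. Under this conjecture, no algorithm starting from the empty matrix performs both updates and entry queries, to accuracy $1/\gamma$, in time $k^{1-\epsilon}(\lambda\log\gamma)^{\bigO(1)}$ on all sequences of multipole matrices with $\rk_0(H^{-1})\le k$.
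\end{proposition}
\begin{proof}
Let $(m_{ij})$ be a Boolean matrix of order $q=2^\lambda$. In leaf $(i,j)$, place unknowns $f_{ij},g_{ij}$ and the equations
\[
f_{1j}=v_j,\qquad f_{ij}=f_{i-1,j}\ \ (i>1),\qquad g_{ij}=g_{i,j-1}+m_{ij}f_{ij},
\]
with $g_{i0}=0$. Then $g_{iq}=\sum_jm_{ij}v_j$. The matrix is unit triangular and couples only adjacent leaves, and its inverse has entries in $\{0,1\}$. So we can take $\gamma=\bigO(q^2)$.

The blocks of $H$ joining a box to its complement have rank $\bigO(q)$. The corresponding blocks of $H^{-1}$ have the same rank by the nullity theorem \cite{FM}, so $k=\bigO(q)$. These bounds also hold for leading submatrices, which lets us build the system by $q^2$ insertions in triangular order. Each product then takes $q$ updates and $q$ queries. The total time would be $q^{3-\epsilon}(\log q)^{\bigO(1)}$, contrary to the conjecture.
\end{proof}

\section{Rank estimates}\label{s6}
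We now bound $k$ by comparing the normal matrix with one whose inverse is known to be compressible. The comparison matrix is used only in the proofs.

\subsection{Well-conditioned problems}
The next lemma adapts the polynomial argument of Demko, Moss, and Smith \cite{DMS} from decay to rank.

\begin{lemma}\label{comp}
Let $Z$ and $Z_0$ be positive definite, with $\Lambda^{-1}Z_0\preceq Z\preceq Z_0$ and $\|Z\|,\|Z^{-1}\|\le2^t$ for some $t\ge1$. There is a constant $c$ such that
\[
\rk_{2^{-t}}(Z^{-1})\lesssim(\Lambda t)^{d+2}\bigl[\rk_\zeta(Z)+\rk_\zeta(Z_0^{-1})\bigr],\qquad\zeta=2^{-c\Lambda t^2}.
\]
\end{lemma}
\begin{proof}
With $F=I-Z_0^{-1}Z$ and $q=\lceil\Lambda(2t+1)\rceil$,
\[
Z^{-1}=\sum_{j=0}^{q-1}F^jZ_0^{-1}+Z^{-1/2}\bigl(I-Z^{1/2}Z_0^{-1}Z^{1/2}\bigr)^qZ^{-1/2}.
\]
The last term has norm at most $(1-1/\Lambda)^q2^t\le2^{-t-1}$. Let $k_0$ be the bracket in the statement. Apply Lemma~\ref{prod} first to $Z_0^{-1}Z$ and then to each of the $q$ summands, whose factors have norm at most $2^{2t+1}$. The sum has far-field rank $\bigO(q^{d+2}k_0)$ at tolerance $\bigO(q^{d+2})2^{(2t+1)q+t}\zeta$. For large $c$, this tolerance is at most $2^{-t-1}$.
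\end{proof}

\begin{corollary}\label{well}
In Theorem~\ref{main}, if $H$ has condition number $\kappa$, then $k\lesssim p(\kappa^2\lambda\log\gamma)^{d+2}$. In Theorem~\ref{lsq}, if $A^*A+\mu^2I$ or $AA^*+\mu^2I$ has condition number $\kappa^2$, then $k\lesssim(\kappa\beta)^{\bigO(1)}$.
\end{corollary}
\begin{proof}
Let $Z$ be $H^*H$ or the stated normal matrix, and take $Z_0=\|Z\|I$. Use Lemma~\ref{comp} with $t=\bigO(\lambda\log\gamma)$ or $t=\bigO(\beta^2)$, respectively. The rank of $Z$ is bounded by Lemma~\ref{prod}, using $\rk_0(H)\le p$ or \eqref{rkA}. The desired inverse is the product of $Z^{-1}$ with $H^*$ or $A^*$, so one more use of Lemma~\ref{prod} finishes the proof.
\end{proof}

This covers second-kind integral equations in multipole form, for as long as the discretizations stay well-conditioned. Fitting problems are typically ill-conditioned and need a better comparison matrix.

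\subsection{Sobolev Gram matrices}
Fix an integer $s>d/2$, and give $H^s(\mathbb R^d)$ the inner product $(u,v)=\sum_{|\alpha|\le s}\int\partial^\alpha u\,\partial^\alpha v$. Let $\mathcal K$ be its reproducing kernel, and put $K=(\mathcal K(\vec y_i,\vec y_j))$ for distinct points $\vec y_j\in\Omega$. Then $x^*Kx$ is the squared dual norm of $\sum_jx_j\delta_{\vec y_j}$. If the points are $q$-separated with $q\le1$, testing this functional against disjoint bumps of width $q$ and heights $\bar x_j$ gives
\begin{equation}\label{bump}
K\gtrsim q^{2s-d}I.
\end{equation}

The following lemma is a variant of the theorem of Angleitner, Faustmann, and Melenk \cite{AFM} that allows a shift. The proof uses the Caccioppoli iteration of \cite{BH}, counting dimensions on shells as in \cite{Ma}.

\begin{lemma}\label{cacc}
For any distinct points, any $\sigma\ge0$, and any $t\ge1$, the matrix $G=(K+\sigma I)^{-1}$ has far-field rank $\bigO(t^d)$ at tolerance $2^{-t}\|G\|$.
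\end{lemma}
\begin{proof}
Since $G$ is real and symmetric, we may use real vectors and consider only block rows. For a vector $f$, put $a=Gf$ and $u=\sum_ia_i\mathcal K(\cdot,\vec y_i)$. Then $u(\vec y_i)+\sigma a_i=f_i$ and $(u,v)=\sum_ia_iv(\vec y_i)$ for all $v\in H^s$. Define
\[
\mathcal E_f(\omega)=\|u\|_{H^s(\omega)}^2+\sigma\sum_{\vec y_i\in\omega}a_i^2,
\qquad\text{so that}\qquad\mathcal E_f(\mathbb R^d)=f^{\mathsf T}Gf.
\]

Let $B$ have side $\ell$, and let $q$ be a positive integer. Take concentric cubes $B=\omega_0\subset\dots\subset\omega_q=3B$ whose shells $\Delta_j=\omega_j\setminus\omega_{j-1}$ have width $\ell/q$. Choose smooth functions $0\le\chi_j\le1$, equal to one on $\omega_{j-1}$ and supported inside $\omega_j$, with $|\partial^\alpha\chi_j|\lesssim(q/\ell)^{|\alpha|}$. Tile each shell by cubes of side $\ell/(qn_0)$, where $n_0$ is a constant to be chosen.

Call $f$ \emph{$j$-flat} if $u$ is $L^2$-orthogonal to the polynomials of degree less than $s$ on each tile of $\Delta_j$. This imposes $\bigO(q^{d-1})$ linear conditions. For such $f$, the Poincar\'e inequality on the tiles gives
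\[
|u|_{H^{i'}(\Delta_j)}\lesssim\bigl(\ell/(qn_0)\bigr)^{i-i'}|u|_{H^i(\Delta_j)},\qquad i'<i\le s.
\]
By the Leibniz rule, $\partial^\alpha(\chi_ju)-\chi_j\partial^\alpha u$ is supported in $\Delta_j$ and has $L^2$ norm $\bigO(1/n_0)\|u\|_{H^s(\Delta_j)}$.

Let $f'$ be any other vector, with associated $a'$ and $u'$. For $n_0$ large, we obtain
\begin{align}
\sum_i\chi_j(\vec y_i)a_i'f_i&=(u',\chi_ju)+\sigma\sum_i\chi_j(\vec y_i)a_i'a_i\notag\\
&=\sum_{|\alpha|\le s}\int\chi_j\,\partial^\alpha u'\,\partial^\alpha u+\sigma\sum_i\chi_j(\vec y_i)a_i'a_i+\mathcal R,\label{id}
\end{align}
where $|\mathcal R|^2\le\mathcal E_f(\Delta_j)\mathcal E_{f'}(\Delta_j)$.

Now let $g$ vanish in $3B$ and be $j$-flat for all $j$. With $f=f'=g$, the left side of \eqref{id} is zero, so $\mathcal E_g(\omega_{j-1})\le\mathcal E_g(\Delta_j)$. Equivalently, $\mathcal E_g(\omega_{j-1})\le\mathcal E_g(\omega_j)/2$. Hence $\mathcal E_g(\omega_1)\le2^{1-q}\|G\|\|g\|^2$.

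Next, let $f$ be supported in $B$ and $1$-flat. Using \eqref{id} with $j=1$ and $f'=g$ gives
\[
|f^{\mathsf T}Gg|\le2\,\mathcal E_f(\omega_1)^{1/2}\mathcal E_g(\omega_1)^{1/2}\le2^{(3-q)/2}\|G\|\|f\|\|g\|.
\]
We have imposed $\bigO(q^d)$ linear conditions on $f$ and $g$ together. So at most that many singular values of $G(I_B,I_{\Omega\setminus3B})$ exceed $2^{(3-q)/2}\|G\|$. Take $q=\lceil2t\rceil+3$.
\end{proof}

\subsection{Least squares fitting with Green's functions}
Let $d\in\{2,3\}$ and $\phi(\vec x,\vec y)=\varphi(\vec x-\vec y)$, where $\varphi$ is a nonzero multiple of the standard fundamental solution of
\[
L=(-\Delta)^m\quad(m\ge1)\qquad\text{or}\qquad L=-\Delta\pm\varkappa^2\quad(m=1,\ \varkappa>0\text{ fixed}).
\]
Fix a compact set $\Omega'\subset(0,1)^d$ and a number $c_0>0$. Constants may now depend on these as well.

Designate either the targets or the centers as the \emph{covering} set, and call the other set \emph{free}. We impose the following conditions, for some dyadic $h\le h_0$, some positive integers $a,\rho$, and some $\nu\ge1$.
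\begin{enumerate}
\item[(G1)] Every box of side $h$ contains between $a$ and $\nu a$ covering points.
\item[(G2)] The free points lie in $\Omega'$, with at most $\rho$ in any box of side $h$. Moreover, either they are $C_0h$-separated, or $\mu\ge\sqrt{a\rho}\,h^{2m-d}$.
\item[(G3)] If $m=1$, so that the kernel is singular, no target is closer than $c_0h$ to a center.
\end{enumerate}

\begin{theorem}\label{green}
There are constants $h_0$ and $C_0$ such that $\beta$-bounded data satisfying {\rm(G1)--(G3)} have $k\lesssim\nu^{2d+2}\beta^{6d+4}$ in Theorem~\ref{lsq}. While these conditions hold, every change and every query therefore takes $\bigO((\nu\beta)^{c})$ operations, with $c$ depending only on $d$. The parameters $h$, $a$, and $\rho$ may vary and need not be known. If the free points are $C_0h$-separated throughout, a cost bound of the same form holds for the unregularized solution $A^+b$.
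\end{theorem}
\begin{proof}
Since $(A^{\mathsf T})_\mu^+=(A_\mu^+)^{\mathsf T}$, we may assume that the targets are the covering set. For a vector $x$, write
\[
f=\sum_jx_j\delta_{\vec y_j},\qquad u=\varphi*f,
\]
so that $Ax$ lists the values of $u$ at the targets. Let $K$ be the Gram matrix of the centers for $s=2m>d/2$.

\emph{Step 1: the continuous norm.} We show that $\|u\|_{L^2(\Omega)}^2$ is comparable to $x^*Kx$. Let $\chi$ be smooth, supported in $(0,1)^d$, and equal to one near $\Omega'$. For $v\in H^{2m}$,
\[
|\langle f,v\rangle|=|\langle f,\chi v\rangle|\lesssim\Bigl|\int u\,L(\chi v)\Bigr|\lesssim\|u\|_{L^2(\Omega)}\|v\|_{H^{2m}}.
\]
Conversely, for $g\in L^2(\Omega)$ we have $\int ug=\langle f,\chi(\varphi*g)\rangle$. Young's inequality and interior elliptic regularity give $\|\chi(\varphi*g)\|_{H^{2m}}\lesssim\|g\|_{L^2}$. Taking suprema over $v$ and $g$ proves both inequalities.

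\emph{Step 2: local polynomial approximation.} Partition $\Omega$ into boxes $Q$ of side $n_1h$, where $n_1$ is a fixed power of two and $h_0\le1/n_1$. By Markov's inequality, we can choose $n_1$ so that, for polynomials $\pi$ of degree at most $2m$,
\begin{equation}\label{markov}
\sup_Q|\pi|\le2\max_{\mathcal X}|\pi|
\end{equation}
whenever $\mathcal X$ contains a point from each box of side $h$ in $Q$.

For each $Q$ and $j$, there is such a polynomial $\pi_{Qj}$ for which $\varphi(\cdot-\vec y_j)-\pi_{Qj}$ is bounded by a constant times
\[
h^{2m-d}w_{Qj},\qquad w_{Qj}=\bigl(1+\dist(\vec y_j,Q)/h\bigr)^{-d-1},
\]
both at the targets in $Q$ and in root mean square over $Q$. To see this, consider two cases.
\begin{itemize}
\item If $\dist(\vec y_j,Q)\ge h$, use a Taylor polynomial. The derivatives of $\varphi$ of order $2m+1$ are $\bigO(|\vec z|^{-d-1})$ on bounded sets.
\item Otherwise, for $L=(-\Delta)^m$, use the fact that $\varphi(\vec z)-h^{2m-d}\varphi(\vec z/h)$ is a polynomial of degree at most $2m$. The function $\varphi$ is locally square integrable. It is locally bounded if $m\ge2$, and (G3) bounds its rescaled values at the targets if $m=1$. The Yukawa and Helmholtz kernels differ from a Laplace kernel by a locally bounded function, which is harmless because $h^{2-d}\ge1$.
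\end{itemize}
Put $\pi=\sum_jx_j\pi_{Qj}$ on $Q$, and $e_Q=h^{2m-d}\sum_jw_{Qj}|x_j|$. Since $\sum_Qw_{Qj}\lesssim1$ and $\sum_jw_{Qj}\lesssim\rho$, the Schur test gives
\begin{equation}\label{schur}
ah^{-d}\|u-\pi\|_{L^2(\Omega)}^2\lesssim a\sum_Qe_Q^2\lesssim\epsilon_h\|x\|^2,\qquad\epsilon_h=a\rho h^{4m-2d}.
\end{equation}

\emph{Step 3: the discrete norm.} Each $Q$ contains $\bigO(\nu a)$ targets. It also contains $a$ disjoint sets of targets having exactly one point in each box of side $h$, and \eqref{markov} applies to each of them. Hence
\[
\|Ax\|^2\lesssim\nu a\sum_Q\Bigl(\sup_Q|\pi|^2+e_Q^2\Bigr),\qquad
a\sum_Q\sup_Q|\pi|^2\lesssim\|Ax\|^2+a\sum_Qe_Q^2.
\]
Moreover, $\sup_Q|\pi|^2$ is comparable to $h^{-d}\|\pi\|_{L^2(Q)}^2$. Combining these facts with \eqref{schur} and Step 1,
\begin{equation}\label{equiv}
A^*A\lesssim\nu(ah^{-d}K+\epsilon_hI),\qquad ah^{-d}K\lesssim A^*A+\epsilon_hI.
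\end{equation}
The constants here do not depend on $C_0$.

\emph{Step 4: comparison.} Under the second alternative of (G2), $\epsilon_h\le\mu^2$. Under the first, with $C_0>\sqrt d$ and $h_0\le1/C_0$, we can take $\rho=1$, and \eqref{bump} gives
\[
ah^{-d}K\gtrsim C_0^{4m-d}\epsilon_hI.
\]
For large $C_0$, the terms $\epsilon_hI$ in \eqref{equiv} can then be absorbed. In both cases, $Z=A^*A+\mu^2I$ satisfies
\[
ah^{-d}K+\mu^2I\lesssim Z\lesssim\nu(ah^{-d}K+\mu^2I).
\]
Apply Lemma~\ref{comp} with $Z_0$ a multiple of $ah^{-d}K+\mu^2I$, with $\Lambda=\bigO(\nu)$, and with $t=\bigO(\beta^2)$. Note that $\|Z_0^{-1}\|\le\|Z^{-1}\|\le4^\beta$. The two ranks on the right side of that lemma are $\bigO((\nu\beta^4)^d)$, by \eqref{rkA} and Lemmas~\ref{prod} and~\ref{cacc}. Since $A_\mu^+=Z^{-1}A^*$, Lemma~\ref{prod} gives
\[
k\lesssim(\nu\beta^2)^{d+2}(\nu\beta^4)^d=\nu^{2d+2}\beta^{6d+4}.
\]

Finally, in the separated case the absorption shows that $A^*A\gtrsim\epsilon_hI$. Counting points in (G1) gives $h\gtrsim2^{-\beta}$, so $\epsilon_h\ge2^{-\bigO(\beta)}$. The remark after Theorem~\ref{lsq} then applies.
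\end{proof}

For planar thin plate splines, $m=d=2$. With centers on a grid, we can take $a,\nu=\bigO(1)$, $h^2$ comparable to $1/N$, and $\rho=M$. This gives the example in the introduction.

\subsection{Column pivoting}
Updates can also be used to choose the centers. Let $s_j(J)$ be the squared distance of column $j$ of $\left[\begin{smallmatrix}A\\\mu I\end{smallmatrix}\right]$ from the span of the columns in $J$. Column-pivoted QR repeatedly appends to $J$ an index maximizing $s_j(J)$, at a total cost of $\bigO((M+N)N^2)$.

\begin{corollary}\label{pivot}
Assume the hypotheses of Theorem~\ref{green}, with the targets as the covering set, and let $2^{-\beta}\le\epsilon<1$. In $(M+N/\epsilon)(\nu\beta)^{\bigO(1)}$ operations, one can order all $N$ columns so that each pivot $j$ satisfies
\[
s_j(J)\ge(1-\epsilon)\max_{i\notin J}s_i(J),
\]
where $J$ is the set of earlier pivots.
\end{corollary}
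\begin{proof}
Conditions (G1)--(G3) hold for every subset of the centers. The number $1/s_j(J)$ is the $j$th diagonal entry of the inverse normal matrix for $J\cup\{j\}$, and $\mu^2\le s_j(J)\le2^{\bigO(\beta)}$. After enlarging $\beta$ by a constant factor, we can thus compute $s_j(J)$ to relative error $\epsilon/4$ by one insertion, one query, and one deletion.

We use decreasing thresholds, as in \cite{BV}. Start with a threshold $t=2^{\bigO(\beta)}$ above all $s_j(\emptyset)$. In each pass, replace $t$ by $(1-\epsilon/2)t$ and scan the remaining columns, selecting at once any whose computed value is at least $t$. The $s_i(J)$ cannot increase as $J$ grows. So the previous pass bounds every remaining value by $t/[(1-\epsilon/2)(1-\epsilon/4)]$, while a selected value is at least $t/(1+\epsilon/4)$. The ratio is at least $1-\epsilon$. All columns have been selected after $\bigO(\beta/\epsilon)$ passes.
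\end{proof}

\section{Generalizations and conclusions}\label{s7}
We have shown that the far-field rank of the exact inverse, measured at high precision, bounds the cost of updating a multipole system. For kernel least squares, the pseudoinverse plays this role. Under (G1)--(G3) with bounded density ratio, rows and columns of Green's function fits can be changed indefinitely at a cost polynomial in $\beta$.

Theorem~\ref{main} needs no definiteness, so it also applies to the saddle point systems of equality-constrained least squares whenever they satisfy Definition~\ref{mp}. More generally, any proof that a class of multipole matrices has inverses with polylogarithmic far-field rank now gives an updating algorithm for that class, provided that the updates stay within it.

Several questions remain. We do not claim that $k$ is small for all point sets. In particular, (G2) requires a margin between the free points and the boundary, which the thin plate spline experiment in \cite{HG} does not have. For multiquadrics, our only rank bound is Corollary~\ref{well}. Finally, the error analysis loses a power of $\gamma$ on every level, which is the source of the $\bigO(\beta^2)$ working precision. Reducing it to $\bigO(\beta)$ would lower the exponents and would be the first step toward a practical implementation.

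\begin{thebibliography}{99}\small
\bibitem{AbD} A. Abboud and S. Dahlgaard, \emph{Popular conjectures as a barrier for dynamic planar graph algorithms}, Proc. FOCS, 2016.
\bibitem{AD} S. Ambikasaran and E. Darve, \emph{The inverse fast multipole method}, arXiv:1407.1572, 2014.
\bibitem{AFM} N. Angleitner, M. Faustmann, and J. M. Melenk, \emph{$\mathcal H$-inverses for RBF interpolation}, arXiv:2109.05763, 2021.
\bibitem{BL} I. Babu\v ska and R. Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul., 9 (2011).
\bibitem{BV} A. Badanidiyuru and J. Vondr\'ak, \emph{Fast algorithms for maximizing submodular functions}, Proc. SODA, 2014.
\bibitem{BH} M. Bebendorf and W. Hackbusch, \emph{Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math., 95 (2003).
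\bibitem{Borm} S. B\"orm, \emph{Efficient Numerical Methods for Non-local Operators}, EMS, 2010.
\bibitem{BNS} J. van den Brand, D. Nanongkai, and T. Saranurak, \emph{Dynamic matrix inverse: improved algorithms and matching conditional lower bounds}, Proc. FOCS, 2019.
\bibitem{CMZ} E. Corona, P.-G. Martinsson, and D. Zorin, \emph{An $O(N)$ direct solver for integral equations on the plane}, Appl. Comput. Harmon. Anal., 38 (2015).
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).
\bibitem{FMP} M. Faustmann, J. M. Melenk, and D. Praetorius, \emph{$\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer. Math., 131 (2015).
\bibitem{FM} M. Fiedler and T. L. Markham, \emph{Completing a matrix when certain entries of its inverse are specified}, Linear Algebra Appl., 74 (1986).
\bibitem{GO} C. J. Geoga and M. O'Neil, \emph{Linear-cost polyharmonic spline interpolation of arbitrary degree}, arXiv:2608.11462, 2026.
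\bibitem{GGMR} L. Greengard, D. Gueyffier, P.-G. Martinsson, and V. Rokhlin, \emph{Fast direct solvers for integral equations in complex three-dimensional domains}, Acta Numer., 18 (2009).
\bibitem{GR} L. Greengard and V. Rokhlin, \emph{A fast algorithm for particle simulations}, J. Comput. Phys., 73 (1987).
\bibitem{HKNS} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, \emph{Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture}, Proc. STOC, 2015.
\bibitem{HG} K. L. Ho and L. Greengard, \emph{A fast semi-direct least squares algorithm for hierarchically block separable matrices}, SIAM J. Matrix Anal. Appl., 35 (2014); arXiv:1212.3521.
\bibitem{Huang} B. Huang, Z. Song, O. Weinstein, J. Yin, H. Zhang, and R. Zhang, \emph{A dynamic low-rank fast Gaussian transform}, arXiv:2202.12329, 2022.
\bibitem{LL} Y. Li and J. Liu, \emph{A superfast direct solver for 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices}, arXiv:2607.00928, 2026.
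\bibitem{Ma} C. Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, preprint, 2023.
\bibitem{MO} P.-G. Martinsson and M. O'Neil, \emph{Fast direct solvers}, arXiv:2511.07773, 2025.
\bibitem{MDHY} V. Minden, A. Damle, K. L. Ho, and L. Ying, \emph{A technique for updating hierarchical skeletonization-based factorizations of integral operators}, Multiscale Model. Simul., 14 (2016).
\bibitem{MHDY} V. Minden, K. L. Ho, A. Damle, and L. Ying, \emph{A recursive skeletonization factorization based on strong admissibility}, Multiscale Model. Simul., 15 (2017).
\bibitem{SSO} F. Sch\"afer, T. J. Sullivan, and H. Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul., 19 (2021).
\bibitem{Stanton} S. Stanton, W. J. Maddox, I. Delbridge, and A. G. Wilson, \emph{Kernel interpolation for scalable online Gaussian processes}, Proc. AISTATS, 2021.
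\bibitem{VL} C. Van Loan, \emph{On the method of weighting for equality-constrained least-squares problems}, SIAM J. Numer. Anal., 22 (1985).
\bibitem{WEB} H. Wilber, E. N. Epperly, and A. H. Barnett, \emph{Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares}, arXiv:2404.13223, 2024.
\end{thebibliography}
\end{document}
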